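# A Short Proof of Heisenberg-Limited Hamiltonian Learning under Stochastic Parameter Evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koor and Rebentrost bounded the total evolution time needed to learn a low-intersection Hamiltonian whose coefficients diffuse as Brownian motions, and deduced that the Heisenberg limit survives weak diffusion. We give a short, self-contained proof of their theorem. Instead of approximating the evolution as a channel, we follow one expectation value per coefficient. Its error is bounded by differentiating a scalar function, using only second moments of the noise at fixed times. The argument proves more: the exponential dependence on the diffusion strength becomes polynomial, and the noise need not be Gaussian or Markovian.

## 1 Introduction

The coefficients of a local Hamiltonian can be estimated by letting the system evolve between fast control pulses and then measuring it. For static low-intersection Hamiltonians, Huang, Tong, Fang and Su (HTFS) [HTFS23] reached precision $\varepsilon$ in total evolution time $O(1/\varepsilon)$, which is the Heisenberg limit. Their protocol needs long runs, during which the couplings of a real device may wander.

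Koor and Rebentrost [KR26] model this with *stochastically evolving Hamiltonians* (SEHs). Their learning theorem concerns the case

$$H(t)=\sum_{a=1}^m\delta_a(t)H_a,\qquad \boldsymbol\delta(t)=\boldsymbol\delta_0+\boldsymbol G\boldsymbol W(t),\tag{1.1}$$

where $\boldsymbol W$ is a standard $\chi$-dimensional Wiener process. Their proof, the only one we know of, extends the sensing and simulation subroutines of HTFS to SEHs and inserts them into the full HTFS construction. We show that most of this machinery can be dropped.

### 1.1 Setting and main results

The $H_a$ are known, distinct, non-identity Pauli strings of weight at most $k$. Write $a\sim b$ if the supports of $H_a$ and $H_b$ meet, so that in particular $a\sim a$. Low intersection means that $D:=\max_a\#\{b:b\sim a\}=O(1)$.

> **Problem 1.1** ([KR26, Problem 5.1]). A system evolves under the low-intersection SEH (1.1). All that is known about $\boldsymbol\delta_0$ and $\boldsymbol G$ is that $|\delta_{a0}|\le\delta_{\max}$ and $0\le G_{aj}\le G_{\max}$.
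>
> **Goal.** Estimate every $\delta_{a0}$ with error less than $\varepsilon$.

The main theorem of [KR26], Result 5.1 there, solves this problem in total evolution time

$$O\!\left(\frac1\varepsilon\exp\left(\frac{4\cdot2^{k+1}\chi G_{\max}^2}{3\varepsilon^3}\right)\right).\tag{1.2}$$

This is Heisenberg-limited when $G_{\max}\lesssim(\varepsilon^3/(2^k\chi))^{1/2}$. The dependence on the failure probability $\eta$ is suppressed in (1.2). Already in [HTFS23] it is a factor $\log(1/\eta)$ for a guarantee on each coefficient, and $\log(m/\eta)$ for a guarantee on all of them at once.

Under the same hypotheses, with the same operations and the same logarithmic factors, we obtain

$$O\!\left(\frac1\varepsilon+\frac{(\chi G_{\max}^2)^{1/3}}{\varepsilon^2}\right).\tag{1.3}$$

This implies (1.2) for all values of the parameters. Part of the simplification lies in the protocol, which is a pared-down version of theirs. Remark 5.3 explains how the analysis also applies to the original HTFS circuits. The proof has three parts.

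1. **Sensing.** Algorithm 1 is phase estimation with runs that stop before the noise has reduced the contrast appreciably. The exact dephasing factor is then never needed.
2. **Simulation.** Result 4.1 bounds the effect of random pulses on one expectation value. This is the main simplification. It replaces the Dyson-series, diamond-norm and martingale estimates of [KR26, Section 4].
3. **Learning.** Result 5.2 gives (1.3). A single family of pulses isolates individual Pauli terms, so each measured phase gives a coefficient directly.

The only result we quote is Hoeffding's inequality. Several of the ideas are known from the static setting, and Remark 2.3 credits them.

### 1.2 Discussion and outlook

1. **Other noise processes.** We use only the two properties in Definition 2.1. They also hold for the Ornstein–Uhlenbeck model left for future work in [KR26], and for symmetric compound Poisson noise of finite variance.
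2. **Simulation for its own sake.** The diamond-norm bounds of [KR26] control all states and observables. We do not reprove them, since learning does not need them.
3. **Optimality.** The term $1/\varepsilon$ is needed even without noise [HTFS23]. We prove no lower bound matching the second term of (1.3).

## 2 Stochastically Evolving Hamiltonians and Their Phases

We use the access model of [KR26]. Each run starts at time $0$ with a fresh noise path, independent of our controls. We prepare a product state, interleave the evolution with instantaneous Pauli pulses, and measure single qubits. The cost is the sum of the durations of the runs.

**Definition 2.1.** A real process $\xi$ with piecewise continuous paths is a *symmetric noise of strength $g$* if $\xi$ and $-\xi$ have the same law and $\mathbb E\,\xi(t)^2\le g^2t$ for all $t$.

In Problem 1.1, each process $\delta_a(t)-\delta_{a0}=\sum_jG_{aj}W_j(t)$ is a symmetric noise of strength

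$$g:=\sqrt\chi\,G_{\max}.$$

Correlations between different coefficients will play no role. Symmetric noise shrinks the average of a phase factor without rotating it.

**Proposition 2.2.** *Let $\delta(t)=\delta_0+\xi(t)$, where $\xi$ is a symmetric noise of strength $g$. Then*

$$\mathbb E\exp\left(2i\int_0^t\delta(u)\,du\right)=c(t)\,e^{2i\delta_0t}\quad\text{for a real number }c(t)\ge1-g^2t^3.$$

*Proof.* Put $\Xi=\int_0^t\xi(u)\,du$ and $c(t)=\mathbb E e^{2i\Xi}$. By symmetry, $c(t)=\mathbb E\cos2\Xi\ge1-2\,\mathbb E\,\Xi^2$. By Cauchy–Schwarz, $\mathbb E\,\Xi^2\le t\int_0^tg^2u\,du=g^2t^3/2$. ∎

**Remark 2.3.** We draw on the following earlier work.

1. In [HTFS23], random pulses are used to reshape an unknown Hamiltonian, building on qDRIFT [Cam19]. That paper also shows that, for static Hamiltonians, the error in local observables is independent of the system size. Random decoupling of bounded time-dependent Hamiltonians goes back to [VK05], and [MECT25] contains a local twirling bound for systems coupled to an environment. Result 4.1 is an estimate of this kind.
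2. In [HMG+25], one Pauli term is isolated by averaging over the Pauli strings that commute with it. In [LXG+26], the same is done for several disjoint terms at once. Colouring the squared interaction graph appears in [GCC22], and the observables of Section 5 appear, up to normalisation, in [HKT22].
3. In [HBB+09, KLY15], a phase is recovered from dyadic evolution times, with more repetitions at shorter times. Trading run length for repetitions is studied in [NLY23] and, under noise, in [DPS+24]. Algorithm 1 is a version of these schemes.
4. In [KR26], the two measured quadratures are observed to share a damping factor, which therefore leaves the phase intact. Proposition 2.2 is a version of this observation without Gaussianity.

Our contribution is the scalar argument of Section 4 for random, unbounded coefficients, and the resulting short route to (1.3).

## 3 Single-qubit Quantum Sensing with Short Runs

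For the rest of the paper, fix $\varepsilon>0$ and $0<\eta\le1/2$, and put

$$\tau=\frac1{\varepsilon+2g^{2/3}},\qquad\alpha=\varepsilon\tau\le1.$$

Here $\tau$ will be the longest run and $\alpha$ the accuracy of each measured phase. Since $g^2\tau^3\le1/8$, Proposition 2.2 gives $c(t)\ge7/8$ for all $t\le\tau$.

> **Problem 3.1.** An unknown number $\delta_0$ satisfies $|\delta_0|\le\delta_{\max}$. For each $0<t\le\tau$ we can draw independent samples, at cost $t$ each, of $\pm1$-valued variables $X(t)$ and $Y(t)$ such that
>
> $$\left|\mathbb EX(t)+i\,\mathbb EY(t)-c(t)e^{2i\delta_0t}\right|\le\alpha/4\tag{3.1}$$
>
> for some unknown real $c(t)\ge7/8$.
>
> **Goal.** Estimate $\delta_0$ with error less than $\varepsilon$.

For example, evolving $|+\rangle$ under $\delta(t)\sigma_z$ and measuring $\sigma_x$ or $\sigma_y$ gives (3.1) with no error. The allowance $\alpha/4$ will absorb the error from the pulses.

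**Algorithm 1: Phase estimation with short runs**

*Input:* samples as in Problem 3.1.

*Output:* $\hat\delta_0$ such that $|\hat\delta_0-\delta_0|<\varepsilon$ with probability at least $1-\eta$.

1. Put $t_j=2^{-j}\tau$, and let $J\ge0$ be the least integer with $\delta_{\max}t_J\le1$.
2. For $j=0,\dots,J$, draw $M_j=\lceil72\alpha^{-2}\ln(2^{j+3}/\eta)\rceil$ samples of each of $X(t_j)$ and $Y(t_j)$. Combine the two sample means into $S_j=\bar X_j+i\bar Y_j$.
3. Put $\hat\theta_{J+1}=0$. For $j=J,\dots,0$, let $\hat\theta_j$ be the point of $\arg S_j+2\pi\mathbb Z$ nearest to $2\hat\theta_{j+1}$. Choose arbitrarily if there is a tie or $S_j=0$.
4. Return $\hat\delta_0=\hat\theta_0/(2\tau)$.

**Analysis of Algorithm 1.** Hoeffding's inequality [Hoe63] states that the mean of $M$ independent $\pm1$-valued variables deviates from its expectation by $x$ or more with probability at most $2e^{-Mx^2/2}$. So all the sample means are accurate to $\alpha/6$, except with probability at most

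$$\sum_j4e^{-M_j\alpha^2/72}\le\sum_j2^{-j-1}\eta\le\eta.$$

Assume they are, and put $\theta_j=2\delta_0t_j$. Since $\sqrt2/6<1/4$, (3.1) places $S_j$ in the disc of radius $\alpha/2$ about $c(t_j)e^{i\theta_j}$. Seen from the origin, this disc has angular radius at most $\arcsin(4\alpha/7)\le2\pi\alpha/7<\alpha$. Hence $S_j$ has an argument $\phi_j$ with $|\phi_j-\theta_j|<\alpha$.

We claim that step 3 always selects $\phi_j$. Initially $|\hat\theta_{J+1}-\theta_{J+1}|=|\delta_0|t_J\le1$. If $|\hat\theta_{j+1}-\theta_{j+1}|\le1$, then $\theta_j=2\theta_{j+1}$ gives

$$|\phi_j-2\hat\theta_{j+1}|<\alpha+2<\pi.$$

So $\hat\theta_j=\phi_j$, its error is less than $\alpha\le1$, and the induction continues. At $j=0$ we get $|\hat\delta_0-\delta_0|<\alpha/(2\tau)<\varepsilon$.

Since $\sum_j(j+1)2^{-j}$ converges, the total cost is

$$\sum_{j=0}^J2M_jt_j=O\!\left(\frac\tau{\alpha^2}\log\frac1\eta\right)=O\!\left(\left(\frac1\varepsilon+\frac{g^{2/3}}{\varepsilon^2}\right)\log\frac1\eta\right).\tag{3.2}$$

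∎

## 4 Hamiltonian Simulation for One Observable

Let $\mathcal P$ be a group of Pauli strings, with phases ignored, and let $V$ be uniform in $\mathcal P$. Then $VH_bV=s_bH_b$ for a sign $s_b$ that is multiplicative in $V$. So either $s_b\equiv1$, and we call the term $b$ *kept*, or $\mathbb Es_b=0$, and we call it *removed*. The reshaped Hamiltonian is

$$\widetilde H(u)=\sum_{b\text{ kept}}\delta_b(u)H_b.$$

We simulate it by the qDRIFT procedure of [KR26, Algorithm 8], with uniform weights on $\mathcal P$.

**Algorithm 2: Random pulses**

*Input:* a state $\rho(0)$, a time $t$ and a number of slots $N$.

*Output:* a state $\rho(t)$.

1. Divide $[0,t]$ into $N$ equal slots, and draw an independent uniform $V\in\mathcal P$ for each.
2. In each slot, apply its $V$, let the system evolve, and apply $V$ again.

The output is the state at time $t$ of the evolution $\rho(u)$ generated by

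$$K(u)=\sum_bs_b(u)\delta_b(u)H_b,$$

where $s_b(u)$ is the sign in the slot containing $u$. Write $\langle O\rangle_u=\operatorname{tr}(O\rho(u))$. This is a random variable, and $\mathbb E$ averages over both the noise and the pulses.

**Result 4.1.** *Let $A$ be an operator acting within the support of some $H_a$, with $\|A\|\le2$ and $\langle A\rangle_0=1$. Suppose that $[\widetilde H(u),A]=2\nu(u)A$, where $\nu$ is a fixed real linear combination of the $\delta_b$. Then*

$$\left|\mathbb E\langle A\rangle_t-\mathbb E\exp\left(2i\int_0^t\nu(u)\,du\right)\right|\le\frac{8D^2t^2(\delta_{\max}^2+g^2t)}N.$$

*Proof.* For every noise path and choice of pulses, Schrödinger's equation gives

$$\frac d{du}\langle O\rangle_u=i\langle[K(u),O]\rangle_u\tag{4.1}$$

at all but finitely many times. We interpolate between the two quantities to be compared by setting

$$z(u)=w(u)\langle A\rangle_u,\qquad w(u)=\exp\left(2i\int_u^t\nu(v)\,dv\right).$$

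Thus we must bound $|\mathbb Ez(t)-\mathbb Ez(0)|$. In $z'$, the derivative of $w$ cancels the contribution of $\widetilde H$, leaving

$$z'(u)=i\sum_{b\sim a,\ b\text{ removed}}s_b(u)\,w(u)\,\delta_b(u)\,\langle B_b\rangle_u,\qquad B_b=[H_b,A].\tag{4.2}$$

Let $\bar u$ be the start of the slot containing $u$. The quantities $w(u)$, $\delta_b(u)$ and $\langle B_b\rangle_{\bar u}$ are determined by the noise path and the pulses of earlier slots. The sign $s_b(u)$ is independent of these and has mean zero. So (4.2) would have mean zero if $\langle B_b\rangle_u$ were replaced by $\langle B_b\rangle_{\bar u}$.

To bound the effect of this replacement, note that $H_{b'}$ commutes with $B_b$ unless $b'\sim a$ or $b'\sim b$, and that $\|[H_{b'},B_b]\|\le8$. By (4.1),

$$|\langle B_b\rangle_u-\langle B_b\rangle_{\bar u}|\le8\sum_{b'\sim a\text{ or }b'\sim b}\int_{\bar u}^u|\delta_{b'}(v)|\,dv.$$

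There are at most $2D^2$ pairs $(b,b')$ in all. The noise has mean zero, so each coefficient has second moment at most $\Lambda:=\delta_{\max}^2+g^2t$ on $[0,t]$. Cauchy–Schwarz then gives $\mathbb E|\delta_b(u)\delta_{b'}(v)|\le\Lambda$. Since $|w|=1$, it follows that

$$|\mathbb Ez'(u)|\le16D^2\Lambda\,(u-\bar u).$$

Now integrate, using $\int_0^t(u-\bar u)\,du=t^2/(2N)$. Fubini's theorem applies because $|z'(u)|\le4\sum_{b\sim a}|\delta_b(u)|$. ∎

**Remark 4.2.** The pseudocode of [KR26, Algorithm 8] averages over the noise separately in each slot, whereas its analysis uses one path per run. Our proof covers both readings, because a path redrawn independently in each slot still satisfies Definition 2.1.

## 5 Hamiltonian Learning under Stochastic Evolution

### 5.1 The earlier route

Following HTFS, [KR26] first decouples the system into patches. A second reshaping makes each patch diagonal in a chosen product basis. Eigenvalue gaps are estimated along a tree of basis states, the coefficients are recovered by a Hadamard transform, and the process is repeated in the other bases. Table 1 compares that proof with ours.

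| Task | [KR26], using [HTFS23] | This paper |
|---|---|---|
| Isolating coefficients | Patches, diagonal bases, gap tree, Hadamard transform | One Pauli group per batch of terms |
| Pulse error | Dyson series in diamond norm, composed over slots | The scalar identity (4.2) |
| Unbounded coefficients | Path suprema, Doob's inequality, $2\to1$ norms | Cauchy–Schwarz |
| Dephasing | Gaussian law of the integrated noise | Symmetry and $\cos x\ge1-x^2/2$ |
| Dependence on $x=\chi G_{\max}^2/\varepsilon^3$ | $\exp(2^{k+3}x/3)$ | $1+x^{1/3}$ |

*Table 1. The ingredients of the two proofs and the resulting bounds.*

### 5.2 Learning the coefficients directly

**Step 1: Choosing the pulses.** Call $C\subseteq\{1,\dots,m\}$ a *batch* if no term of $H$ overlaps two different members of $C$. Since every term overlaps itself, the members of a batch have disjoint supports. Let $\mathcal P_C$ be the group of Pauli strings that commute with $H_a$ for all $a\in C$. It can be sampled independently on each of these supports and on each remaining qubit.

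**Lemma 5.1.** *The terms can be partitioned into at most $D^2$ batches. For a batch $C$, the group $\mathcal P_C$ keeps exactly the terms in $C$.*

*Proof.* For each $a$, at most $D^2-1$ indices $a'\ne a$ satisfy $a\sim b\sim a'$ for some $b$. Greedy colouring therefore gives the partition.

Pauli strings modulo phases form a vector space over $\mathbb F_2$, on which commutation defines a nondegenerate bilinear form. Let $L$ be the span of the members of $C$. Then $\mathcal P_C=L^\perp$, so $b$ is kept exactly when $H_b\in L^{\perp\perp}=L$. In that case $H_b$ is a nonempty product of members of $C$. Their supports are disjoint, so $H_b$ overlaps every factor. As $C$ is a batch, there is only one factor, and $b\in C$. ∎

**Step 2: Choosing the observables.** Fix a batch $C$. For each $a\in C$, choose a single-qubit Pauli $Q_a$ that anticommutes with $H_a$, and put

$$R_a=-iH_aQ_a,\qquad A_a=Q_a+iR_a=(I+H_a)Q_a.$$

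Up to sign, $R_a$ is a Pauli string with the same support as $H_a$. We have $\|A_a\|\le2$ and $H_aA_a=A_a=-A_aH_a$. The other members of $C$ commute with $A_a$, so Lemma 5.1 gives

$$[\widetilde H(u),A_a]=2\delta_a(u)A_a.$$

Prepare a product state in which $Q_a=+1$ for every $a\in C$. Since $R_a$ anticommutes with $Q_a$, we have $\langle R_a\rangle_0=0$, and so $\langle A_a\rangle_0=1$. Thus Result 4.1 applies to each $A_a$, with $\nu=\delta_a$.

**Step 3: Estimating.** For $t\le\tau$, run Algorithm 2 on this state with the group $\mathcal P_C$ and

$$N=\left\lceil32D^2(1+\delta_{\max}^2\tau^2)/\alpha\right\rceil.$$

Since $g^2\tau^3\le1$, the error in Result 4.1 is at most $\alpha/4$. At the end of the run, measure either all the $Q_a$ or all the $R_a$ with $a\in C$. Their supports are disjoint, so single-qubit measurements suffice.

By Result 4.1 and Proposition 2.2, the outcomes of $Q_a$ and $R_a$ satisfy (3.1) with $\delta_0=\delta_{a0}$. The times and sample sizes in Algorithm 1 do not depend on $a$ or on the outcomes. One set of runs, of total duration (3.2), therefore estimates every coefficient in the batch.

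**Putting things together.** Repeating this for each of the at most $D^2$ batches proves the following.

**Result 5.2.** *In Problem 1.1, let $\varepsilon>0$ and $0<\eta\le1/2$. The non-adaptive protocol above satisfies $\Pr[|\hat\delta_{a0}-\delta_{a0}|<\varepsilon]\ge1-\eta$ for every $a$. Its total evolution time is*

$$T=O\!\left(D^2\left(\frac1\varepsilon+\frac{g^{2/3}}{\varepsilon^2}\right)\log\frac1\eta\right),\qquad g=\sqrt\chi\,G_{\max},$$

*with an absolute implied constant. Replacing $\eta$ by $\eta/m$ gives $\max_a|\hat\delta_{a0}-\delta_{a0}|<\varepsilon$ with probability at least $1-\eta$. The same conclusions hold whenever each $\delta_a-\delta_{a0}$ is a symmetric noise of known strength $g$.*

To recover the theorem of [KR26], put $x=\chi G_{\max}^2/\varepsilon^3$. Then

$$\frac1\varepsilon+\frac{g^{2/3}}{\varepsilon^2}=\frac{1+x^{1/3}}\varepsilon\le\frac{2+x}\varepsilon\le\frac2\varepsilon\exp\left(\frac{4\cdot2^{k+1}}3\,x\right).$$

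Since $D=O(1)$, this is (1.2). The Heisenberg limit holds whenever $G_{\max}\lesssim(\varepsilon^3/\chi)^{1/2}$, and in particular when $G_{\max}\lesssim(\varepsilon^3/(2^k\chi))^{1/2}$.

**Remark 5.3.** Sections 2–4 also apply to the original HTFS circuits, whose pulses are uniform on a Pauli group. Let $|p\rangle$ and $|q\rangle$ be distinct product eigenstates of a reshaped patch. Prepare $(|p\rangle+|q\rangle)/\sqrt2$ and take $A=2|p\rangle\langle q|$ in Result 4.1. Then $2\nu$ is the eigenvalue gap, and $\nu$ is a signed sum of at most $2^{k-1}$ coefficients. Under (1.1), its fluctuation is a symmetric noise of strength $2^{k-1}g$. Algorithm 1, run with $2^{k-1}g$ and $2^{k-1}\delta_{\max}$, therefore estimates each initial gap in time (1.3), up to a factor depending only on $k$. These gap estimates are all that the HTFS post-processing needs.

## References

[Cam19] E. Campbell. Random compiler for fast Hamiltonian simulation. *Phys. Rev. Lett.* 123, 070503, 2019.

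[DPS+24] A. Dutkiewicz, S. Polla, M. Scheurer, C. Gogolin, W. J. Huggins and T. E. O'Brien. Error mitigation and circuit division for early fault-tolerant quantum phase estimation. arXiv:2410.05369, 2024.

[GCC22] A. Gu, L. Cincio and P. J. Coles. Practical black box Hamiltonian learning. arXiv:2206.15464, 2022.

[HBB+09] B. L. Higgins, D. W. Berry, S. D. Bartlett, M. W. Mitchell, H. M. Wiseman and G. J. Pryde. Demonstrating Heisenberg-limited unambiguous phase estimation without adaptive measurements. *New J. Phys.* 11, 073023, 2009.

[HKT22] J. Haah, R. Kothari and E. Tang. Optimal learning of quantum Hamiltonians from high-temperature Gibbs states. *Proc. 63rd FOCS*, 135–146, 2022.

[HMG+25] H.-Y. Hu, M. Ma, W. Gong, Q. Ye, Y. Tong, S. T. Flammia and S. F. Yelin. Ansatz-free Hamiltonian learning with Heisenberg-limited scaling. arXiv:2502.11900, 2025.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30, 1963.

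[HTFS23] H.-Y. Huang, Y. Tong, D. Fang and Y. Su. Learning many-body Hamiltonians with Heisenberg-limited scaling. *Phys. Rev. Lett.* 130, 200403, 2023.

[KLY15] S. Kimmel, G. H. Low and T. J. Yoder. Robust calibration of a universal single-qubit gate set via robust phase estimation. *Phys. Rev. A* 92, 062315, 2015.

[KR26] K. Koor and P. Rebentrost. Quantum sensing and Hamiltonian learning under stochastic parameter evolution. arXiv:2609.39908, 2026.

[LXG+26] S. Liu, Z. Xu, A. V. Gorshkov, X. Wu, Y.-X. Wang and Z.-Y. Wei. Learning many-body Hamiltonians using a local probe. arXiv:2610.02157, 2026.

[MECT25] J. A. Montañà-López, A. Elben, J. Choi and R. Trivedi. Efficiently learning non-Markovian noise in many-body quantum simulators. arXiv:2511.16772, 2025, revised 2026.

[NLY23] H. Ni, H. Li and L. Ying. On low-depth algorithms for quantum phase estimation. arXiv:2302.02454, 2023.

[VK05] L. Viola and E. Knill. Random decoupling schemes for quantum dynamical control and error suppression. *Phys. Rev. Lett.* 94, 060502, 2005.
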